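# Distributed Robust Power Control under Unknown Uncertainty Sets: A Staircase Tradeoff between Outages and Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust power control algorithms of Wu, Yang, Huang, Wang and Chiang are analyzed with a known protection function and with the signal to interference ratio (SIR) of the nominal channel. A receiver, however, measures the actual channel. We ask how many outages are then unavoidable, and how many can be removed by message passing. In our model the gains and the background interference vary in an unknown row-wise uncertainty set, powers lie in $[1,P]$, and some fixed allocation meets all targets with margin $1+\delta$. Let $n=\lfloor\log_{1+\delta}P\rfloor$. For a fixed number $L$ of users and a fixed number $m$ of message rounds, called at will and of unrestricted length, the minimax number of outages is
$$n^{1/(\lfloor m/(L-1)\rfloor+1)}$$
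up to a factor polylogarithmic in $n$. The lower bound holds for randomized algorithms and channel sequences fixed in advance. The matching algorithm is deterministic and rests on a covering lemma for tropically convex sets. When rounds instead occur every $M$ slots, the minimax number is $L\min\{n,LM\}$ up to a factor $O(\log n)$, for all $L\ge2$, $M\ge1$ and $n\ge12$.

**Keywords** Wireless power control · distributed robust optimization · lower bounds · message passing · tropical convexity

## 1 Introduction

The classical distributed power control algorithm [2] needs no model of the channel, because each user reacts to its own measured SIR. Wu et al. [1] extend it to row-wise uncertainty sets by adding a protection function, which is updated through occasional global messages. They quantify how the convergence of this iteration depends on the frequency of the messages. Their analysis takes the protection function as known and evaluates the SIR on the nominal channel. On a fluctuating channel the nominal SIR is not observed, and the same iteration run on measured values can have infinitely many outages (Example 1).

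In this paper we determine how far any algorithm can improve on this when the uncertainty set is unknown and powers are bounded. Robustness is measured by the total number of outages over an infinite horizon, and distributiveness by the number $m$ of global message rounds. The difficulty is governed by $n$, the power range divided by the SIR margin, both in decibels. For fixed $L$ and $m$ we find the exact exponent of $n$ in the minimax number of outages. It equals $1$ with fewer than $L-1$ rounds, drops to $1/2$ at $L-1$ rounds, drops to $1/3$ at $2(L-1)$ rounds, and so on. Rounds between these thresholds do not improve the exponent.

The lower bound uses a network with time-varying background interference that splits into $L-1$ separate searches. A version with $\lfloor L/2\rfloor$ searches applies even when the channel matrix and the protection function are known.

The harder part is to show that no other network has a larger exponent. In a general network an outage need not mean that the user's power is too low, since another user may have overshot. Two users can push each other up to the power limit and learn only the ratio of the powers they need. We show that the allocations consistent with any outage history can be covered by polylogarithmically many simple pieces. We then construct a potential on these pieces that falls by one in every round.

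Section 2 describes the model and earlier work, and Section 3 states the main theorem. Sections 4 and 5 give the lower bounds and the algorithm. Section 6 treats the periodic feedback used in [1], and Section 7 concludes. Three proofs are deferred to the appendix.

## 2 Background

### 2.1 Robust Power Control and Measured SIR

There are $L\ge2$ users with powers $\boldsymbol p$ and SIR targets $\gamma_i$. In the normalization of [1], a channel consists of a nonnegative matrix $\boldsymbol F$ with zero diagonal and a vector $\boldsymbol v\succ0$, and
$$\mathsf{SIR}_i=\frac{\gamma_ip_i}{(\boldsymbol F\boldsymbol p+\boldsymbol v)_i}.$$
User $i$ has an *outage* if $p_i<(\boldsymbol F\boldsymbol p+\boldsymbol v)_i$. We allow both $\boldsymbol F$ and $\boldsymbol v$ to vary. Variation in $\boldsymbol v$ models outside transmitters, such as the virtual users of [1, Section 6].

With feedback in every slot, the algorithms of [1] have the form
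$$p_i(k+1)=\frac{\gamma_i}{\mathsf{SIR}_i(k)}\,p_i(k)+g_i(\boldsymbol p(k)),\tag{1}$$
where $g_i$ is the protection function.

**Example 1** Let $L=2$, $\boldsymbol v=\mathbf 1$ and $F_{12}=F_{21}=f(k)\in[0.1,0.3]$. This is the ellipsoidal model with center $0.2$ and radius $0.1$. With measured SIR and equal initial powers, (1) becomes $p(k+1)=(f(k)+0.1)p(k)+1$. A long run of $f=0.1$ brings $p$ close to $1.25$. A slot with $f=0.3$ then has interference close to $1.375$ and causes an outage. This can be repeated forever, although the constant power $2$ always has a margin of 25%.

Holliday et al. [4] observed that algorithms designed for fixed channels can perform poorly on random ones. A fixed-step rule for time-varying gains is analyzed in [5], and convergence times on fixed channels are bounded in [6]. Bei, Chen and Zhang [7], motivated in part by power control, study linear programs in which a trial reveals only the index of a violated constraint. Chen, Li and Yannakakis [8] find fixed points of sup-norm contractions by eliminating candidates around a balanced point. Both of these methods are centralized and adapt after every trial.

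Fijalkow, Gawrychowski and Ohlmann [9] solve mean payoff games over a fixed sparse set of values, and obtain a bound sublinear in the range. Their saving comes from the freedom to shift a solution upward, which a power limit removes.

In our model, existing ideas give the two ends of the tradeoff. Monotone iteration as in [3] gives $O(Ln)$ outages with no messages, and candidate elimination gives $O(L^2\log n)$ outages with a message after every outage. We know of no earlier bound sublinear in $n$ for general networks with a power limit and a fixed number of rounds.

### 2.2 Outages and Message Passing

Powers are restricted to $[1,P]$. Fix $\delta>0$, and put $\lambda=1+\delta$ and $n=\lfloor\log_\lambda P\rfloor$. We assume $n\ge2$. A channel sequence $(\boldsymbol F(k),\boldsymbol v(k))_{k\ge1}$ is *admissible* if some $\hat{\boldsymbol p}\in[1,P]^L$ satisfies
$$\hat{\boldsymbol p}\succeq\lambda\big(\boldsymbol F(k)\hat{\boldsymbol p}+\boldsymbol v(k)\big)\qquad\text{for all }k.\tag{2}$$
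Equivalently, the channel stays in a row-wise uncertainty set whose robust problem, with targets $\lambda\gamma_i$, is feasible within the power limits.

The users know $L$, $P$ and $\delta$, and they share a clock and random bits. Each chooses its power from its own past SIR values and the contents of past rounds. At the end of any slot, any user may call a *round*, in which all users exchange as much information as they wish. Computation is unrestricted.

The cost of an algorithm is the supremum, over admissible sequences fixed in advance, of the expected number of pairs $(i,k)$ such that user $i$ has an outage in slot $k$. Let $\mathsf{Out}(m)$ be the infimum of this cost over algorithms that use at most $m$ rounds on every admissible sequence.

## 3 Outage-Distributiveness Tradeoff with General Uncertainty Sets

Our main result determines the growth of $\mathsf{Out}(m)$ as the margin shrinks or the power range grows.

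**Theorem 1** *Fix $L\ge2$ and $m\ge0$, and let $q=\lfloor m/(L-1)\rfloor$. There are positive constants $c$, $C$ and $n_0$, depending only on $L$ and $m$, such that for $n\ge n_0$,*
$$c\,n^{1/(q+1)}\le\mathsf{Out}(m)\le C\,n^{1/(q+1)}(\ln n)^{1+q(L-1)^2}.\tag{3}$$
*The upper bound is attained by a deterministic algorithm in which each user measures only whether it has an outage. The lower bound holds even if each user observes its entire row of $(\boldsymbol F(k),\boldsymbol v(k))$ after slot $k$.*

*Proof* The lower bound is Theorem 2 with $r=q+1$, since $(q+1)(L-1)>m$. The upper bound is Theorem 4. ∎

*Remark 1* Without any messages, the rule "start at power 1 and multiply by $\lambda$ after each of your outages" has at most $Ln$ outages (Remark 2). Theorem 2 with $r=1$ gives
$$\mathsf{Out}(m)\ge\frac{L-1}{4}\Big\lfloor\frac n{48}\Big\rfloor\qquad\text{for }m\le\frac{L-1}2.$$
Thus for $n\ge48$, this many rounds improve on that rule by at most an absolute constant factor.

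## 4 Lower Bounds under Bursty Interference

The construction adapts the folklore egg-dropping argument, in which overshooting a hidden threshold is expensive. Related search problems arise in congestion control [10]. Here the users can also exploit the clock and the absence of messages, which we counter by randomizing the timing of the interference.

### 4.1 The Channel Sequences

Divide the users into *climbers* and *victims*. Climber $j$ has a hidden level $z_j\in[0,n]$. Put $\phi(\alpha)=\lambda^{\alpha-1}$ and $\sigma=\lambda^{-1}-\lambda^{-2}$. We use three kinds of slot.

- An *idle* slot has $\boldsymbol F=0$ and $\boldsymbol v=\sigma\mathbf 1$.
- A *probe* of $j$ at level $\alpha\le z_j$ is an idle slot except that $v_j=\phi(\alpha)$.
- An *alarm* for $j$ at level $\beta\ge z_j$ is an idle slot except that $F_{ij}=P\lambda^{-\beta-2}$ for every victim $i$.

They have the following properties.

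**(H1)** Every sequence of such slots is admissible.

**(H2)** In a probe at level $\alpha$, the climber has an outage if $p_j<\phi(\alpha)$. In an alarm at level $\beta$, its victims have an outage if $p_j\ge\phi(\beta+3)$.

**(H3)** A slot is determined by its kind, climber and level. A climber's row of $\boldsymbol F$ is zero, and its entry of $\boldsymbol v$ is the same in an alarm as in an idle slot.

For (H1), take $\hat p_j=\lambda^{z_j}$ for climbers and $\hat p_i=P$ for victims. Then (2) follows from $\lambda\sigma<1$, $\lambda\phi(\alpha)\le\hat p_j$ and $\lambda(\sigma+P\lambda^{-2})\le P$. For the second claim in (H2), a victim's interference is at least $P+\sigma$. The other claims are immediate.

Fix positive integers $T$ and $D$. We keep an interval of possible values for each $z_j$, initially $[0,n]$. An *epoch* for climber $j$ starts from its current interval $[\alpha_0,\alpha_0+T\Delta]$, where we require $\Delta\ge6$. Put $\alpha_t=\alpha_0+t\Delta$, and draw $\tau$ uniformly from $\{0,\dots,T-1\}$. The epoch consists of $\tau+1$ *frames* of $D$ slots each.

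1. In frame $t\le\tau$, one uniformly random slot is a probe at level $\alpha_t$, and the others are idle.
2. Every slot of frame $\tau+1$ is an alarm at level $\alpha_\tau+\Delta/2$.

All random choices are independent. The new interval is $[\alpha_\tau,\alpha_\tau+\Delta/2]$, which is shorter by a factor $2T$. After the last epoch the channel is idle forever. The intervals are nested, so any point of the final interval serves as $z_j$. Hence the sequence is admissible. Its distribution does not depend on the algorithm.

Call the climber *high* in a slot of frame $t$ if $p_j\ge\phi(\alpha_t)$. By (H2), a climber that is not high at a probe has an outage. Since $\Delta/2\ge3$, each high slot of frame $\tau+1$ causes an outage of its victims.

### 4.2 A Limited Number of Rounds

**Theorem 2** *Let $r\ge1$ be an integer with $E=r(L-1)>m$, and let $T=\lfloor\frac12(n/3)^{1/r}\rfloor$. Then, even if users observe their own channel rows,*
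$$\mathsf{Out}(m)\ge\frac{E-m}{2}\left\lfloor\frac{(E-m)T}{4E}\right\rfloor.\tag{4}$$

*Proof* Let $Y=\lfloor(E-m)T/(4E)\rfloor$, and assume $Y\ge1$. Use one victim and $L-1$ climbers. Run $r$ epochs for each climber, with $D=T^2$. In every epoch $\Delta\ge2n/(2T)^r\ge6$.

Call an epoch *cheap* if it contains no round and fewer than $Y$ outages. We show that each epoch is cheap with probability at most $2Y/T$.

Condition on the random bits of the algorithm and on all earlier epochs. Draw probe slots for all $T$ frames. Define the *reference run* as the behavior of the climber when it receives all $T$ probes and no round occurs. If its rule is undefined on such a history, extend the rule arbitrarily. By (H3), this run is a function of the probe slots, so it is independent of $\tau$.

Call frame $t$ *bold* if the climber, after following the reference run through frame $t-1$, would be high in at least $Y$ slots of an entirely idle frame $t$. The power in a probe slot is chosen before the probe is seen, so it is the same as in an idle frame. Hence, given the earlier frames, the probe of a non-bold frame finds the climber high with probability at most $Y/D$. Outside an event of probability $TY/D=Y/T$, every non-bold frame of the reference run therefore contains an outage.

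Suppose that the epoch is cheap and this exceptional event does not occur. By (H3), the climber follows the reference run through frame $\tau$ and sees frame $\tau+1$ as idle. Frame $\tau+1$ is not bold, since otherwise the victim has $Y$ outages. Fewer than $Y$ non-bold frames precede it, since otherwise the climber has $Y$ outages. Thus $\tau+1$ is one of the first $Y$ non-bold frames. Given the probe slots, this has probability at most $Y/T$, which proves the claim.

At least $E-m$ epochs contain no round, and each of these is cheap or has at least $Y$ outages. The expected number of outages is therefore at least
$$Y\Big(E-m-\frac{2EY}{T}\Big)\ge\frac{Y(E-m)}2.$$
By averaging, some fixed admissible sequence has at least this expected cost. ∎

### 4.3 Known Protection Functions

In [1] the users know the shape and size of the uncertainty set. This knowledge does not remove the polynomial growth if the center of the set is unknown.

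**Theorem 3** *Let $P\ge2$ and $\delta\le1/4$. There is a constant channel matrix with the following property. Suppose the users know this matrix, and know that each $v_i$ stays in an interval of length $P/4$ with unknown center. Then (4) still holds with $E=r\lfloor L/2\rfloor>m$ and $T=\lfloor\frac12(12\delta)^{-1/r}\rfloor$.*

*Proof* Form $\lfloor L/2\rfloor$ pairs, each with a climber $j$ and its own victim $i$. Set $F_{ij}=1/2$ in each pair, and set all other gains to zero. An unpaired user has constant interference $P/2$. Levels now range over $[0,1/(4\delta)]$, and we put
$$\phi(\alpha)=\frac P2+\delta P\alpha,\qquad\psi(\beta)=\frac P\lambda-\frac{\lambda\phi(\beta)}2.$$
In an idle slot $v_j=P/2$ and $v_i=\psi(1/(4\delta))$. A probe changes $v_j$ to $\phi(\alpha)$, and an alarm changes $v_i$ to $\psi(\beta)$.

On the range of levels, $\phi$ takes values in $[P/2,3P/4]$. The function $\psi$ is decreasing, exceeds $P/4$, and varies by $\lambda P/8<P/4$. Hence
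$$v_j\in[\phi(z_j)-P/4,\ \phi(z_j)],\qquad v_i\in[\psi(z_j)-P/4,\ \psi(z_j)].$$
The powers $\hat p_j=\lambda\phi(z_j)$ and $\hat p_i=P$ lie in $[1,P]$ and satisfy (2) throughout these intervals. This gives (H1).

If $p_j\ge\phi(\beta+3)$ in an alarm, the victim's interference is at least
$$\frac P\lambda+\frac{3\delta P}2-\frac{\delta\phi(\beta)}2>P.$$
This gives (H2), and (H3) is clear. The proof of Theorem 2 now applies with $1/(4\delta)$ in place of $n$. ∎

## 5 A Matching Distributed Algorithm

### 5.1 Candidates and Ladders

Let $Z=\{0,\dots,n\}$. Our algorithms use powers $p_i=\lambda^{x_i}$ with $x\in Z^L$. Call $z\in Z^L$ a *candidate* if every outage so far, of a user $i$ at levels $x$, satisfies
$$x_i-z_i<\max\Big\{0,\ \max_j(x_j-z_j)\Big\}.\tag{5}$$

**Lemma 1** *If $\hat{\boldsymbol p}$ satisfies (2), then $\lfloor\log_\lambda\hat{\boldsymbol p}\rfloor+t\mathbf 1$ is always a candidate, for every integer $t\ge0$ for which it lies in $Z^L$. In particular, some $z^*$ with $\max_iz_i^*=n$ is always a candidate.*

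*Proof* For $z=\lfloor\log_\lambda\hat{\boldsymbol p}\rfloor$ we have
$$\lambda^z\succeq\hat{\boldsymbol p}/\lambda\succeq\boldsymbol F(k)\lambda^z+\boldsymbol v(k).$$
The inequality between the outer terms is preserved when $z$ is shifted upward. Let $h\ge0$ be the right side of (5). Then $\lambda^x\preceq\lambda^h\lambda^z$, so the interference of user $i$ is at most $\lambda^{h+z_i}$. An outage therefore requires $x_i<h+z_i$. ∎

A *phase* is the period from one round to the next. In each phase, user $i$ has a nonempty *ladder* $S_i\subseteq Z$.

**Algorithm 1** *User $i$ starts at the lowest level of $S_i$. After each of its outages it moves to the next level of $S_i$. If it has an outage at the highest level, it calls a round.*

**Lemma 2** *A phase has at most $\sum_i|S_i|$ outages. If some $z\in\prod_iS_i$ satisfies (5) for all outages of the phase, then $x\preceq z$ throughout the phase and no round is called.*

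*Proof* The first claim is clear. Initially $x\preceq z$. While this holds, (5) shows that a user with an outage has $x_i<z_i$. Its next level therefore exists and is at most $z_i$. ∎

*Remark 2* With $S_i=Z$, Lemmas 1 and 2 give at most $Ln$ outages and no round. They also give $\boldsymbol p(k)\preceq\hat{\boldsymbol p}$ for every $\hat{\boldsymbol p}$ satisfying (2).

With sparser ladders, a round shows that no candidate remains in the grid $\prod_iS_i$. To turn this into progress we need the geometry of the candidate set.

### 5.2 Covering and Sampling Tropically Convex Sets

Write $\wedge$ for the componentwise minimum. A set $V\subseteq\mathbb Z^I$ is *tropically convex* [11] if
$$z\wedge(z'+t\mathbf 1)\in V\qquad\text{for all }z,z'\in V\text{ and all integers }t\ge0.\tag{6}$$
The cube $Z^I$ has this property. It is preserved by intersections, products, translations and coordinate projections.

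The candidate set is tropically convex. Indeed, (5) says that $z_i-x_i>\mu(z)$, where $\mu(z)=\min\{0,\min_j(z_j-x_j)\}$. This condition is preserved in (6) because
$$\mu\big(z\wedge(z'+t\mathbf 1)\big)=\min\{\mu(z),\ \mu(z')+t\}.$$

Put $z_0=0$, where $0\notin I$. A *tree box* is a set
$$B=\{z\in\mathbb Z^I:\ z_j-z_k\in A_{jk}\text{ for each edge }jk\text{ of }\mathcal T\},$$
where $\mathcal T$ is a spanning tree on $I\cup\{0\}$ and each $A_{jk}$ is a nonempty finite interval of integers. Tree boxes are tropically convex, and single points are tree boxes.

**Lemma 3** *Let $|I|=d$. Every tropically convex $V\subseteq Z^I$ is covered by at most*
$$H=d!\,(d+1)!\,\big(\log_2(4n+2)\big)^d$$
*sets of the form $B+u$, where $B\subseteq V$ is a tree box and $u\in\mathbb Z^I$.*

*Proof* See Appendix A.

*Remark 3* It matters that each $B$ lies inside $V$, since a grid that misses $V$ then misses $B$. The closest result we know is due to Bukh, Matoušek and Nivasch [12], who compare the volume of a stair-convex set with that of its largest axis-parallel box, up to logarithmic factors. Bounds on the volume and the number of lattice points of tropical polytopes are given in [13].

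Fix a real number $K>1$. A *region* in $Z^I$ consists of a partition $\Pi$ of $I$, integer labels $s_b\ge0$ for the parts $b\in\Pi$, and a product
$$R=\prod_{b\in\Pi}R_b,\qquad R_b\subseteq Z^b\text{ tropically convex},\qquad|R_b|\le K^{s_b+1}.$$
For $\mathcal S\subseteq\Pi$, let $s(\mathcal S)=\sum_{b\in\mathcal S}s_b$, and let $\pi_{\mathcal S}$ be the projection onto the coordinates in $\bigcup\mathcal S$. The *rank* of the region is $s(\Pi)$. It will bound the number of rounds still needed.

A tree box $B\subseteq R$ is *thin* if
$$|\pi_{\mathcal S}B|<K^{s(\mathcal S)}\quad\text{for some nonempty }\mathcal S\subseteq\Pi.\tag{7}$$
Since $B$ is nonempty, (7) forces $s(\mathcal S)\ge1$.

**Lemma 4** *Let $|I|=d$. For every region $R$ there are sets $N_b\subseteq R_b$ with $\sum_b|N_b|\le C_dK\ln n$ such that $\prod_bN_b$ meets every tree box in $R$ that is not thin. Here $C_d$ depends only on $d$.*

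*Proof* See Appendix B.

### 5.3 The Algorithm and Its Analysis

Let $d=L-1$ and $K=(n+1)^{1/(q+1)}$. For each user $a$, let $V_a$ be the set of candidates with $z_a=n$, with coordinate $a$ deleted. It is tropically convex, because (6) preserves the condition $z_a=n$.

The users maintain a common list $\mathcal R_a$ of regions in these $d$ coordinates. Every choice below is made by a fixed rule, such as taking the first valid option, so the algorithm is deterministic.

**Algorithm 2** *Initially each $\mathcal R_a$ contains only the full cube, with singleton parts and all labels equal to $q$. Repeat the following steps.*

1. *Apply Lemma 4 to every region in every list. Let $S_i$ consist of $n$ and the $i$-th coordinates of all points in the resulting sets $N_b$ with $i\in b$.*
2. *Run Algorithm 1. If a round is called, the users report the slots of their outages and update the sets $V_a$.*
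3. *For each $a$ and each $R\in\mathcal R_a$, cover $V_a\cap R$ by Lemma 3. Replace $R$ by one new region for each set $B+u$ of the cover. To form it, choose $\mathcal S$ satisfying (7) and merge its parts into one part $b'$, with*
$$R_{b'}=\pi_{\mathcal S}(B+u)\cap Z^{b'},\qquad s_{b'}=s(\mathcal S)-1.$$
*Keep the other parts, factors and labels unchanged.*

**Theorem 4** *Fix $L\ge2$ and an integer $q\ge0$. On every admissible sequence, Algorithm 2 is well defined, calls at most $q(L-1)$ rounds, and has $O\big(n^{1/(q+1)}(\ln n)^{1+q(L-1)^2}\big)$ outages. The implied constant depends only on $L$ and $q$.*

*Proof* We show by induction that after $e\le qd$ rounds, each list $\mathcal R_a$ has at most $H^e$ regions, all of rank $qd-e$, and that these regions cover $V_a$. This holds for $e=0$ because $|Z|=K^{q+1}$.

Suppose that it holds for some $e<qd$ and that another round is called. The reported slots determine all powers used in the phase, so the users can compute the new sets $V_a$. Fix $R\in\mathcal R_a$. Every point of $\prod_bN_b$, extended by $z_a=n$, lies in $\prod_iS_i$. By Lemma 2, none of these points remains in $V_a$.

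Each tree box $B\subseteq V_a\cap R$ therefore misses $\prod_bN_b$. By Lemma 4 it is thin, so the set $\mathcal S$ in Step 3 exists. The new factor is tropically convex, its label is nonnegative, and
$$|R_{b'}|\le|\pi_{\mathcal S}B|<K^{s_{b'}+1}.$$
Thus Step 3 produces a region of rank $qd-e-1$ that contains $(B+u)\cap R$. At most $H$ such regions replace $R$, and together they cover $V_a\cap R$. This completes the induction.

After $qd$ rounds all regions have rank zero. No box is then thin, so Lemma 4 applied to single points gives $\prod_bN_b=R$. The permanent candidate $z^*$ of Lemma 1 therefore lies in $\prod_iS_i$. By Lemma 2, no further round is called.

The phase after $e$ rounds has at most
$$\sum_i|S_i|\le L+LdH^eC_dK\ln n$$
outages. Summing over $0\le e\le qd$ and using $H=O((\ln n)^d)$ proves the bound. ∎

*Remark 4* The merging step accounts for users that push each other upward. Each part is allowed one free factor $K$, which a ladder can search without messages. Merging $k$ parts gives up $k-1$ of these factors. However, a box that satisfies (7) on these parts has a projection smaller than the product of their size bounds by a factor $K^k$. The net gain is one factor $K$, whichever users were involved.

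## 6 Infrequent Feedback

In [1], messages are passed every $M$ slots. Let $\mathsf{Out}_{\rm per}(M)$ be the minimax cost when rounds occur exactly at the ends of slots $M,2M,\dots$, with no limit on their number. The following bounds hold uniformly in the number of users.

**Theorem 5** *For all $L\ge2$, $M\ge1$ and $n\ge12$,*
$$\frac L8\min\Big\{\Big\lfloor\frac n6\Big\rfloor-1,\ \Big\lfloor\frac L2\Big\rfloor M\Big\}\le\mathsf{Out}_{\rm per}(M)\le L\min\big\{n,\ (L+1)M\ln(n+1)\big\}.$$

*Proof* See Appendix C.

When $LM\ge n$, periodic feedback thus improves on the message-free rule of Remark 2 by at most an absolute constant factor. For $L\ge n$, this is true even with a round after every slot.

## 7 Concluding Remarks

For a fixed number of users and rounds, we have determined the exponent of the minimax number of outages under an unknown uncertainty set and a power limit. At the level of this exponent, a general interference network is no harder than $L-1$ separate threshold searches.

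Several questions remain. The factor separating the two sides of (3) grows quickly with $L$ and $m$, and we make no claim that Algorithm 2 is computationally efficient. That algorithm respects the power limits but does not minimize total power. Our lower bounds use variation in the background interference, so they leave open the case of constant noise and ellipsoids of known radii.

## A Proof of Lemma 3

*Proof* It is convenient to treat the coordinate $0$ like the others. Put $J=I\cup\{0\}$ and identify $\mathbb Z^I$ with $\mathbb Z^J/\mathbb Z\mathbf 1$. Condition (6) says exactly that the preimage of $V$ in $\mathbb Z^J$ is closed under $\wedge$. This property is preserved by imposing a constraint $z_j-z_k\ge t$ and by deleting any coordinate.

We prove the lemma for all such sets with $|J|=d+1$ and $|z_j-z_k|\le n$ for all $z\in V$ and $j,k\in J$. We use induction on $d$. For $d=0$ the space is a single point. The empty set needs no cover.

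Let $d\ge1$ and fix $c\in V$. For distinct $j,k\in J$, define
$$V^{jk}=\{z\in V:\ z_j-c_j\ge z_k-c_k\ge z_l-c_l\text{ for all }l\ne j\}.$$
These $d(d+1)$ sets cover $V$. Fix one of them and put $h(z)=(z_j-c_j)-(z_k-c_k)$. On $V^{jk}$ we have $0\le h(z)\le2n$.

For $z\in V^{jk}$ and an integer $0\le t\le h(z)$, the point
$$z\wedge\big(c+(z_k-c_k+t)\mathbf 1\big)\tag{8}$$
belongs to $V$. It agrees with $z$ outside coordinate $j$, and its $h$-value is $t$.

For each power of two $w$ with $1\le w\le2n+1$, let $W_w$ be obtained from $\{z\in V^{jk}:h(z)\ge w-1\}$ by deleting coordinate $j$. By induction, $W_w$ has a cover by sets $B'+u'$ with tree boxes $B'\subseteq W_w$. For each of them define
$$B=\{z:\ z_{-j}\in B',\ 0\le h(z)\le w-1\}.$$
This is a tree box, obtained by attaching $j$ to $k$ as a leaf. By (8), $B\subseteq V$. Extend $u'$ to $u$ by $u_j=u'_k+w-1$. Then
$$B+u=\{z:\ z_{-j}\in B'+u',\ w-1\le h(z)\le2w-2\}.$$
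These translates cover all points of $V^{jk}$ with $w-1\le h(z)\le2w-2$.

There are at most $\log_2(4n+2)$ values of $w$, and their ranges cover $\{0,\dots,2n\}$. Passing from $d-1$ to $d$ therefore multiplies the number of sets by at most $d(d+1)\log_2(4n+2)$, which gives $H$. ∎

## B Proof of Lemma 4

*Proof* We first bound the fibers of a tree box $B$. The map from $z$ to its differences along the tree edges is an additive bijection from $\mathbb Z^I$ to $\mathbb Z^d$. It takes $B$ to a product of intervals, so $|B+B|\le2^d|B|$.

Let $\Phi\subseteq B$ be a fiber of $\pi_{\mathcal S}$, and choose one point of $B$ above each point of $\pi_{\mathcal S}B$. The translates of $\Phi$ by these points are disjoint subsets of $B+B$. Hence
$$|\Phi|\le\frac{2^d|B|}{|\pi_{\mathcal S}B|}.\tag{9}$$

Now keep each point of each $R_b$ independently with probability $K^{-s_b}$. The expected number kept is at most $dK$. Let $B\subseteq R$ be a tree box that is not thin, and let $X$ count the points $z\in B$ for which every part $z_b$ is kept. Then $\mathbb EX=|B|K^{-s(\Pi)}$.

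Two points that agree on exactly the parts in $\mathcal S$ are both counted with probability $K^{-2s(\Pi)+s(\mathcal S)}$. By (9) and the failure of (7), there are at most $2^d|B|^2K^{-s(\mathcal S)}$ such ordered pairs. This bound also holds for empty $\mathcal S$. Summing over the at most $2^d$ choices of $\mathcal S$ gives $\mathbb EX^2\le4^d(\mathbb EX)^2$. By the Cauchy–Schwarz inequality, $\Pr(X>0)\ge4^{-d}$.

There are at most $\mathcal N=(d+1)^{d-1}(2n+1)^{2d}$ tree boxes in $Z^I$. Repeat the sampling independently $t=\lceil4^d\ln(4\mathcal N)\rceil$ times, and let $N_b$ be the union of the samples from $R_b$. The probability that $\prod_bN_b$ misses some tree box in $R$ that is not thin is at most $\mathcal N(1-4^{-d})^t\le1/4$. By Markov's inequality, $\sum_b|N_b|>2tdK$ with probability at most $1/2$. Some outcome avoids both events. ∎

## C Proof of Theorem 5

*Proof* **Lower bound.** Use the construction of Section 4.1 with $U=\lfloor L/2\rfloor$ victims and $\lceil L/2\rceil$ climbers. Run one epoch per climber, with $T=\lfloor n/6\rfloor$ and $D=M$. Rounds then occur only between frames.

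Condition on the random bits of the algorithm and on the earlier epochs. The reference run is now the run of the whole network, including its rounds, when all $T$ frames contain a probe. It is independent of $\tau$, and it agrees with the actual run through frame $\tau$. Call frame $t$ bold if the climber, after frame $t-1$ of the reference run, would be high in at least $M/2$ slots of an idle frame $t$.

If frame $t$ is bold and $\tau=t-1$, it contains at least $UM/2$ outages. If it is not bold and $\tau\ge t$, its probe causes an outage with conditional probability at least $1/2$. Boldness is independent of $\tau$, and these two events for $\tau$ have probabilities $1/T$ and $(T-t)/T$. The expected cost of the epoch is therefore at least
$$\frac1{2T}\sum_{t=1}^T\min\{UM,\ T-t\}\ge\frac14\min\{UM,\ T-1\}.$$
Here we used $\min\{UM,y\}\ge\frac y{T-1}\min\{UM,T-1\}$ for $0\le y\le T-1$. Summing over the climbers gives the lower bound.

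**Upper bound.** Remark 2 gives $Ln$. For the other term we eliminate candidates in the manner of [8], using the tropical median of [14] as the balanced point.

At the start of a period let $V$ be the candidate set, and put $z_0=0$ for $z\in V$. Choose $x\in\mathbb Z^{\{0,\dots,L\}}$ minimizing
$$f(x)=\frac1{|V|}\sum_{z\in V}\max_{0\le j\le L}(x_j-z_j)-\frac1{L+1}\sum_{j=0}^Lx_j.$$
The function is invariant under shifts by $\mathbf 1$ and is at least $(\max_jx_j-\min_jx_j)/(L+1)-n$. So a minimizer exists, and we may take $x_0=0$.

Let $A\subseteq\{0,\dots,L\}$. Adding $\mathbf 1_A$ to $x$ raises $\max_j(x_j-z_j)$ by one if $A$ contains a maximizing index, and leaves it unchanged otherwise. Since $f(x+\mathbf 1_A)\ge f(x)$, at least a fraction $|A|/(L+1)$ of the candidates have a maximizing index in $A$. Taking $A=\{0\}$ gives $x\preceq z$ for some candidate $z$. Taking $A=\{i\}$ gives $x_i\ge z_i$ for some candidate $z$. Hence $0\le x_i\le n$ for all $i$.

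The users hold the powers $\lambda^{x_i}$ for the whole period. Let $A$ be the set of users that have an outage in it. The period costs at most $M|A|$ outages, and by (5) it removes at least a fraction $|A|/(L+1)$ of the candidates. There are $(n+1)^L$ candidates initially and always at least one. The sum of $|A|$ over all periods is therefore at most $L(L+1)\ln(n+1)$. ∎
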